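# Cesàro means and viscosity approximation for smooth nonexpansive mappings with persistent quasi-periodic errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonexpansive mapping; Monotone operator; Cesàro mean; Viscosity approximation; Quasi-periodic error

**Abstract.** We study nonexpansive iterations in $\mathbb R^N$ whose errors do not tend to zero. Let the errors be sampled from a function on a torus along an arbitrary rotation, and let this function and the mapping be of class $C^r$, $r=(N+3)^2$. We prove that every bounded orbit is asymptotically quasi-periodic, so that its Cesàro means converge. No smallness or Diophantine condition is needed. The same holds for monotone differential equations. This answers Haraux's 1977 almost periodicity problem affirmatively, in every finite dimension, for $C^r$ operators and $C^r$ quasi-periodic forcing. We deduce a selection theorem for the viscosity method with such errors. Smoothness of the mapping cannot be omitted: in $\mathbb R^{11}$, a nonexpansive iteration with error $\sin n$ in one coordinate can have a bounded orbit with divergent Cesàro means.

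**Mathematics Subject Classification:** 47H09; 47H25; 47H05; 34C27; 37C55

## 1. Introduction

In what follows, $\mathbb R^N$ carries its Euclidean inner product, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and
$$r=(N+3)^2 .$$
A sequence is *quasi-periodic* if it has the form $y(n\beta)$ with $y$ continuous on some torus. Quasi-periodic functions $y(t\beta)$ are defined likewise. Adding a term that tends to zero gives an *asymptotically quasi-periodic* sequence or function. Its Cesàro means converge, by Weyl's equidistribution theorem.

In 1975, Baillon [1] proved that the Cesàro means of a bounded orbit of a nonexpansive mapping in Hilbert space converge weakly. Shimizu and Takahashi [2] built these means into a strongly convergent method. Marino and Xu [3] showed how a viscosity term involving a strongly positive operator selects a fixed point.

Kazmi, Rizvi and Farid [4] combined these devices for split vector equilibrium and fixed point problems, allowing errors that are negligible compared with the viscosity coefficient. They observe that errors met in computation cannot be expected to die out. In their numerical example the error is $\sin n$, damped by the factor $n^{-3}$.

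We ask what remains of this theory when the damping is removed. The basic iteration is then
$$x_{n+1}=Tx_n+E(n\vartheta),\tag{1.1}$$
where $T$ is nonexpansive, $E:\mathbb T^d\to\mathbb R^N$ and $\vartheta\in\mathbb R^d$. Its continuous counterpart, for a monotone operator $A$, is
$$x'(t)+Ax(t)=E(t\vartheta).\tag{1.2}$$

In 1977, Haraux asked whether precompact solutions of a monotone evolution equation with almost periodic forcing are asymptotically almost periodic [5, Problem 1.1]. The answer is positive in the following cases:

- without forcing [6], and for periodic forcing [7] (see also [8]);
- for linear operators and for subdifferentials (see [5]);
- in dimension at most two [9].

A positive answer in all finite dimensions was stated in [10], but the proof contains an error [5, Remark 1.1]. The survey [5] lists the problem as open even in $\mathbb R^3$, and even for $C^1$ operators.

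Nonexpansiveness yields one almost periodic solution (cf. [11]), but other solutions may rotate around it. For general time-dependent isometries this rotation need not be almost periodic [7,12].

We prove the following results.

1. If $T$, $A$ and $E$ are of class $C^r$, then all bounded solutions of (1.1) and (1.2) are asymptotically quasi-periodic, for all $N$, $d$ and $\vartheta$ (Theorem 3.2).
2. For such $T$ and $E$, if (1.1) has a bounded orbit, the viscosity method with standard step sizes and undamped errors approaches one distinguished quasi-periodic orbit. An averaged variational inequality determines that orbit (Theorem 3.3).
3. Without smoothness of $T$, Cesàro convergence can fail in $\mathbb R^{11}$ for the error $\sin n$ (Example 4.1).

The main obstacle is that invariant tori may be merely continuous even when the data are smooth, because of small divisors. We show that the bundle of directions in which the iteration does not contract is nevertheless of class $C^2$. A Lie algebra argument then controls the rotation in this bundle uniformly in time.

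## 2. Preliminaries

Let $\Omega$ be the closure of $\mathbb Z\vartheta$ in $\mathbb T^d$. It is a compact abelian Lie group, on which we use local linear coordinates with partial derivatives $\partial_i$. Every half-orbit of the rotation by $\vartheta$ is dense in $\Omega$. By considering the set where the maximum is attained, we get:
$$\text{an upper semicontinuous } g:\Omega\to\mathbb R \text{ with } g(\omega+\vartheta)\ge g(\omega)\text{ for all }\omega\text{ is constant.}\tag{2.1}$$

We treat (1.1) and (1.2) together through maps
$$S(\omega,x)=(\omega+\vartheta,T_\omega x),\qquad S^n(\omega,x)=(\omega+n\vartheta,T^n_\omega x).$$
The symbol $D$ denotes differentiation in $x$, and $^*$ denotes transposition.

**Assumption 2.1.**

(i) Each $T_\omega:\mathbb R^N\to\mathbb R^N$ is nonexpansive.

(ii) $S$ is of class $C^r$.

(iii) If $T_\omega$ is isometric on a convex set $K$, $x$ is a relative interior point of $K$, and $v,w$ are parallel to $K$, then
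$$\langle(\partial_iDT_\omega)(x)v,\,DT_\omega(x)w\rangle=0\quad\text{for all } i.$$

Condition (iii) is automatic for $T_\omega=T+E(\omega)$. It excludes $T_\omega z=e^{2\pi i\omega}z$ on $\mathbb C$, whose nonzero orbits are not almost periodic for irrational $\vartheta$.

We shall use two elementary facts. First, if a matrix $J$ satisfies $\|J\|\le1$ and $|Jv|=|v|$, then
$$\langle Jv,J\zeta\rangle=\langle v,\zeta\rangle\quad\text{for all }\zeta.\tag{2.2}$$
Second, a nonexpansive $T$ that is isometric on a set is an affine isometry on its convex hull. Indeed, for a convex combination $x=\sum\lambda_jx_j$ of points of the set,
$$\Big|Tx-\sum\lambda_jTx_j\Big|^2=\sum\lambda_j|Tx-Tx_j|^2-\tfrac12\sum\lambda_j\lambda_l|x_j-x_l|^2\le0 .$$

A *minimal set* is a nonempty compact set $M=S(M)$ in which every forward orbit is dense. The next lemma belongs to the classical theory of contractive processes (cf. [7,11,13]). We include a proof.

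**Lemma 2.1.** *Let $S$ be continuous and satisfy Assumption 2.1(i).*

(a) *Let $M$ be minimal, with fibres $M_\omega$. Let $K(\omega)=\operatorname{conv}M_\omega$, let $V(\omega)$ be the linear space parallel to its affine hull, and let $u(\omega)$ be its centroid in that hull. Then $T_\omega$ is an affine isometry of $K(\omega)$ onto $K(\omega+\vartheta)$. Moreover, $M_\omega$, $V(\omega)$ and $u(\omega)$ are continuous in $\omega$, and $T_\omega u(\omega)=u(\omega+\vartheta)$.*

(b) *If $(\omega,x)$ has a bounded orbit, then $|T^n_\omega x-T^n_\omega y|\to0$ for some point $(\omega,y)$ of a minimal set.*

**Proof.** (a) We have $T_\omega M_\omega=M_{\omega+\vartheta}$. Right inverses give maps $M_\omega\to M_{\omega-n\vartheta}$ that do not decrease distances. Pointwise cluster points give such a map $M_\omega\to M_{\omega'}$ for any $\omega,\omega'$.

A self-map of a compact metric space that does not decrease distances is a surjective isometry [14]. Composing in both orders, we see that the same is true of such maps between two fibres. Hence all fibres are congruent, and $T_\omega$ is isometric on $M_\omega$.

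Write $M_\omega=g_\omega M_0$ with Euclidean isometries $g_\omega$, which range in a compact set. If $\omega_j\to\omega$ and $g_{\omega_j}\to g$, then $gM_0\subset M_\omega$, and so $gM_0=M_\omega$. This proves the continuity statements.

(b) Choose a minimal set $M$ in the limit set of the orbit. By continuity of the fibres, there are $n_j\to\infty$ and $y_j\in M_\omega$ with $|T_\omega^{n_j}x-T_\omega^{n_j}y_j|\to0$. By nonexpansiveness, any cluster point $y$ of $(y_j)$ has the required property. □

We need a version of the centre manifold theorem. Its proof is the usual graph transform (cf. [15]).

**Lemma 2.2.** *There is $\varepsilon=\varepsilon(r)>0$ with the following property. Let $\beta\in\Omega$, let $U:\Omega\to\mathrm O(a)$ be smooth, and put*
$$\mathcal T(\omega,c,s)=\big(\omega+\beta,\ U(\omega)c+g_1(\omega,c,s),\ g_2(\omega,c,s)\big)$$
*on $\Omega\times\mathbb R^a\times\mathbb R^b$. Suppose that $g=(g_1,g_2)$ is $C^r$, has compact support, and satisfies $\|\partial_{(c,s)}g\|\le\varepsilon$. Then there is a $C^{r-1}$ map $\sigma(\omega,c)$ with $\|\partial_c\sigma\|\le1$ whose graph contains every compact set $Z$ with $\mathcal T(Z)=Z$.*

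**Proof.** Let $\mathcal C$ be the projection of $\operatorname{supp}g$ to $\Omega\times\mathbb R^a$. Multiply the metric of $\Omega$ by a large constant, so that the first $\omega$-derivatives of $g$, and of $U(\omega)c$ on $\mathcal C$, are at most $\varepsilon$.

Start with $\sigma_0=0$. If $\|d\sigma_j\|\le1$, then
$$H_j(\omega,c)=\big(\omega+\beta,\ U(\omega)c+g_1(\omega,c,\sigma_j(\omega,c))\big)$$
is a diffeomorphism with $\|(dH_j)^{-1}\|\le2$ on $\mathcal C$. Define $\sigma_{j+1}\circ H_j=g_2(\cdot,\sigma_j)$. This function vanishes off $\mathcal C$.

One differentiation gives $\|d\sigma_{j+1}\|\le1$ for small $\varepsilon$. For $2\le k\le r$, differentiating $k$ times gives
$$\|d^k\sigma_{j+1}\|_\infty\le2^{k+1}\varepsilon\|d^k\sigma_j\|_\infty+C_k,$$
where $C_k$ depends on the data and on bounds for the derivatives of lower order. If $2^{r+1}\varepsilon<1$, induction on $k$ bounds $(\sigma_j)$ in $C^r$.

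Finally,
$$\sup_Z|s-\sigma_{j+1}(\omega,c)|\le2\varepsilon\sup_Z|s-\sigma_j(\omega,c)|.$$
The Arzelà–Ascoli theorem now provides $\sigma$. □

The distance between two subspaces will mean the norm of the difference of their orthogonal projections.

**Lemma 2.3.** *Let $\mathfrak h\subset\mathfrak{so}(p)$ be a Lie subalgebra, and let $V\subset\mathbb R^p$ be a subspace with $\mathfrak hV\perp V$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a $C^1$ path $\nu:[0,1]\to\mathrm O(p)$ satisfies*
$$\nu(0)=I,\qquad\nu^{-1}\nu'\in\mathfrak h,\qquad\operatorname{dist}(\nu(t)V,V)<\delta\quad\text{for all }t,$$
*then $\|(\nu(1)-I)|_V\|<\varepsilon$.*

**Proof.** Let $\mathcal H$ be the connected Lie subgroup with algebra $\mathfrak h$, equipped with its own manifold topology. The path $\nu$ is continuous in $\mathcal H$. Let $\mathcal H_0$ be the closed subgroup fixing $V$ pointwise.

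If $X\in\mathfrak h$ and $XV\subset V$, then $XV=0$. Thus $g\mathcal H_0\mapsto gV$ is an immersion at the base point of $\mathcal H/\mathcal H_0$. Choose a compact neighbourhood $\mathcal U$ of that point on which this map is injective and $\|(g-I)|_V\|<\varepsilon$. On $\partial\mathcal U$, the distance from $gV$ to $V$ is bounded below by some $\delta>0$. The path therefore cannot leave $\mathcal U$. □

## 3. Main results

In Lemmas 3.1–3.4, Assumption 2.1 holds, $M$ is a minimal set, and $u,V$ are as in Lemma 2.1. Let $Y$ be the graph of $u$, and put
$$J_n(\omega)=DT_\omega^n(u(\omega)),\qquad W(\omega)=\bigcap_{n\ge1}\ker\big(I-J_n(\omega)^*J_n(\omega)\big).$$
Thus $W(\omega)$ consists of the vectors whose length every $J_n(\omega)$ preserves, and $V(\omega)\subset W(\omega)$. Let $P(\omega)$ be the orthogonal projection onto $W(\omega)$, and set $L_n=J_nP$.

**Lemma 3.1.** *The spaces $W(\omega)$ have constant dimension $p$. The matrix $J_n(\omega)$ maps $W(\omega)$ onto $W(\omega+n\vartheta)$, and $W(\omega)^\perp$ into $W(\omega+n\vartheta)^\perp$. Also $\|J_n-L_n\|\to0$ uniformly. There is a $C^{r-1}$ field $\widetilde P$ of orthogonal projections near $Y$ with $\widetilde P(\omega,u(\omega))=P(\omega)$.*

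**Proof.** The family $W$ has closed graph, and $J_1(\omega)$ maps $W(\omega)$ isometrically into $W(\omega+\vartheta)$. By (2.1) its dimension is constant, so it is continuous. The assertion about $W^\perp$ follows from (2.2).

The continuous functions $\|J_n(I-P)\|$ are nonincreasing in $n$. At each point they are eventually less than $1$, since the decreasing kernels defining $W$ stabilize. Compactness and submultiplicativity show that they tend to zero uniformly.

Fix $n_0$ with $\|J_{n_0}(I-P)\|\le\frac12$. Take for $\widetilde P$ the spectral projection of $(DT_\omega^{n_0})^*DT_\omega^{n_0}$ for the eigenvalues above $\frac12$. □

To describe the directions in which $u$ may be rough, we use tangent spaces in the spirit of Glaeser [16]. For $1\le k\le r-1$, let
$$R_k(\omega)=\{\xi\in\mathbb R^N:\ DF(\omega,u(\omega))\xi=0\text{ for every }F\in C^k\text{ with }F|_Y=0\}.$$
By using cut-offs, we may allow locally defined $F$.

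**Lemma 3.2.** *The dimension of $R_k(\omega)$ is independent of $\omega$. Moreover, $J_nR_k(\omega)=R_k(\omega+n\vartheta)$ and $R_k(\omega)\subset W(\omega)$.*

**Proof.** We first show that
$$|P(\omega)\xi|\ge\tfrac12|\xi|\qquad(\xi\in R_k(\omega)).\tag{3.1}$$

Let $\delta>0$ be small. Choose $n$, and then $\rho>0$, so that $\|DT^n_\omega(x)-L_n(\omega)\|\le\delta$ whenever $|x-u(\omega)|\le3\rho$. A subscript $+$ will indicate evaluation at $\omega+n\vartheta$. The matrix
$$\begin{pmatrix}L_n&I-P_+\\ I-P&-L_n^*\end{pmatrix}$$
is orthogonal. Approximate it within $\delta$ by a smooth orthogonal matrix $U(\omega)$. Choose also a smooth matrix $\bar L$ and a smooth orthogonal projection $\bar P$ within $\delta$ of $L_n$ and $P$, and a smooth $\bar u$ within $\delta\rho$ of $u$.

For $c=(c_1,c_2)\in\mathbb R^{2N}$ and $s\in\mathbb R^N$, put
$$y=T_\omega^n\big(\bar u+\bar Pc_1+(I-\bar P)s\big)-\bar u_+ ,$$
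and consider the fibre map
$$(c_1,c_2,s)\mapsto\big(\bar P_+y+(I-\bar P_+)c_2,\ \ (I-\bar P)c_1-\bar L^*c_2,\ \ (I-\bar P_+)y\big).$$
It preserves the section $\big(\bar P(u-\bar u),0,(I-\bar P)(u-\bar u)\big)$. On the ball of radius $2\rho$, its difference from $(Uc,0)$ has size $O(\delta\rho)$ and derivative $O(\delta)$.

Multiply this difference by a cut-off at scale $\rho$ that equals $1$ on the ball of radius $\rho$ and vanishes outside the ball of radius $2\rho$. For small $\delta$, Lemma 2.2 applies. It shows that the $C^{r-1}$ function
$$(I-\bar P)(x-\bar u)-\sigma\big(\omega,(\bar P(x-\bar u),0)\big)$$
vanishes on $Y$. Hence $|(I-\bar P)\xi|\le|\bar P\xi|$ for $\xi\in R_k(\omega)$, which gives (3.1).

If $F$ vanishes on $Y$, so does $F\circ S$. Thus $J_1R_k(\omega)\subset R_k(\omega+\vartheta)$, and $J_1$ is injective on $R_k(\omega)$ by (3.1). Since $R_k$ has closed graph, (2.1) shows that its dimension is constant.

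Consequently, for every $n$, each $\xi\in R_k(\omega)$ equals $J_n\xi_n$ for some $\xi_n\in R_k(\omega-n\vartheta)$, and $|\xi_n|\le2|\xi|$ by (3.1). Since $J_n-L_n\to0$, we obtain $\xi\in W(\omega)$. □

The spaces $R_k$ increase with $k$. Among the $N+2$ indices $1+j(N+3)$, $0\le j\le N+1$, two consecutive ones give the same dimension. We therefore fix $k$ with
$$R:=R_k=R_{k+N+3},\qquad k+N+3\le r-2.\tag{3.2}$$
By definition, an identity on $Y$ between $C^k$ functions may be differentiated in any direction $\xi\in R(\omega)$.

**Lemma 3.3.** *At $(\omega,u(\omega))$, the functions $\widetilde P$ and $DT_\omega\widetilde P$ have zero derivative in every direction $\xi\in R(\omega)$.*

**Proof.** Fix $n$. Write $J=J_n(\omega)$, and let $T_{ab}$ and $T_{abc}$ denote the second and third derivatives of $T^n_\omega$ at $u(\omega)$ in the directions $a,b,c$.

For $v\in W(\omega)$, the function $x\mapsto|DT_\omega^n(x)v|^2$ is maximal at $u(\omega)$. Differentiation and polarization give
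$$\langle T_{\zeta v},Jw\rangle=-\langle T_{\zeta w},Jv\rangle\qquad(v,w\in W(\omega),\ \zeta\in\mathbb R^N).\tag{3.3}$$
A trilinear form that is symmetric in its first two arguments and skew in its last two is zero. Hence
$$\langle T_{vw},Jw_1\rangle=0\qquad(v,w,w_1\in W(\omega)).\tag{3.4}$$

For $\xi\in R(\omega)$ and $v\in W(\omega)$, put
$$\eta=b_\omega(\xi,v):=(\partial_\xi\widetilde P)v\in W(\omega)^\perp.$$
On $Y$ we have
$$(\widetilde P\circ S^n)\,DT^n_\omega\widetilde Pv=DT^n_\omega\widetilde Pv,\qquad\langle DT^n_\omega\widetilde Pv,DT^n_\omega\zeta\rangle=\langle\widetilde Pv,\zeta\rangle .$$
Differentiate both identities along $\xi$. By (3.4) and Lemma 3.1, both $T_{\xi v}$ and $J\eta$ are orthogonal to $W(\omega+n\vartheta)$. We obtain
$$b_{\omega+n\vartheta}(J\xi,Jv)=T_{\xi v}+J\eta,\tag{3.5}$$
$$\langle T_{\xi v}+J\eta,J\zeta\rangle+\langle Jv,T_{\xi\zeta}\rangle=\langle\eta,\zeta\rangle.\tag{3.6}$$

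Now take $n=n_0$, so that $|J\eta|\le\frac12|\eta|$.

First let $v=\xi$ and $\zeta=\eta$. By (3.3), the second term of (3.6) vanishes. Therefore
$$|b_{\omega+n\vartheta}(J\xi,J\xi)|\ge2|b_\omega(\xi,\xi)|.$$
The supremum of $|b_\omega(\xi,\xi)|$ over all $\omega$ and all unit vectors $\xi\in R(\omega)$ is finite, so it is zero. With (3.5), this gives
$$b_\omega(\xi,\xi)=0,\qquad T_{\xi\xi}=0.\tag{3.7}$$

Next let $v\in W(\omega)$ be arbitrary, and put $\mu=\langle T_{\eta v},J\xi\rangle$. By (3.3) and (3.6),
$$\mu=\langle T_{\xi v},J\eta\rangle+|J\eta|^2-|\eta|^2 .$$
By (3.4), the function $\langle D^2T_\omega^n(\widetilde Pv,\widetilde Pv),DT_\omega^n\widetilde P\xi\rangle$ vanishes on $Y$. Differentiating it along $\xi$ and using (3.7), we find
$$\langle T_{\xi vv},J\xi\rangle=-2\mu .$$
The function $t\mapsto|DT_\omega^n(u(\omega)+tv)\xi|^2$ is maximal at $0$. Its second derivative there is nonpositive, so $|T_{\xi v}|^2\le2\mu$. Therefore
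$$|T_{\xi v}-J\eta|^2\le3|J\eta|^2-2|\eta|^2\le-\tfrac54|\eta|^2 ,$$
and $\eta=0$.

We have proved $(\partial_\xi\widetilde P)P=0$. Transposing, and differentiating $\widetilde P^2=\widetilde P$, gives $\partial_\xi\widetilde P=0$. Finally, (3.5) with $n=1$ gives $D^2T_\omega(\xi,v)=0$ for $v\in W(\omega)$. This proves the assertion about $DT_\omega\widetilde P$. □

The next lemma rests on a covering argument of the kind used for the Morse–Sard theorem [17].

**Lemma 3.4.** *The functions $P$ and $L_1$ are of class $C^2$ on $\Omega$, and*
$$\langle(\partial_iL_1)(\omega)v,L_1(\omega)w\rangle=0\qquad(v,w\in V(\omega)).\tag{3.8}$$

**Proof.** Let $m=\dim R$ and fix $\omega_0$. By (3.2), there are $N-m$ functions of class $C^{k+N+3}$ that vanish on $Y$ and whose $x$-gradients at $(\omega_0,u(\omega_0))$ span $R(\omega_0)^\perp$.

By the implicit function theorem, their common zero set has a local $C^{k+N+3}$ parametrization $x=\psi(\omega,z)$. Here $z\in R(\omega_0)\cong\mathbb R^m$ is the orthogonal projection of $x$. Write $u(\omega)=\psi(\omega,z(\omega))$, and let $Y_0$ be the graph of the continuous function $z(\omega)$.

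Along $Y_0$, the range of $\partial_z\psi$ contains $R(\omega)$, and so equals it. Since $z$ is a linear function of $x$, the definition of $R_k$ gives
$$G\in C^k,\quad G|_{Y_0}=0\quad\Longrightarrow\quad\partial_zG|_{Y_0}=0.\tag{3.9}$$

*Claim.* If $G\in C^{k+N+2}$ and $\partial_zG=0$ on $Y_0$, then
$$\partial_i\,[G(\omega,z(\omega))]=(\partial_iG)(\omega,z(\omega)),\qquad\partial_z\partial_iG=0\ \text{ on }Y_0.\tag{3.10}$$

This is trivial if $m=0$. Otherwise, repeated use of (3.9) shows that all $z$-derivatives of $G$ of orders $1,\dots,m+1$ vanish on $Y_0$.

Consider a short coordinate segment $\omega+te_i$, $0\le t\le\tau$. Cover its image under $z$ by $O(\varepsilon^{-m})$ closed cubes of side $\varepsilon$. Start with $t_0=0$. Given $t_l<\tau$, choose a cube visited at times $t>t_l$ arbitrarily close to $t_l$, and let $t_{l+1}$ be the last time it is visited. No cube is chosen twice, so we reach $\tau$ in $O(\varepsilon^{-m})$ steps.

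Put $\omega_l=\omega+t_le_i$ and $z_l=z(\omega_l)$. The points $z_l$ and $z_{l+1}$ lie in one cube. Hence
$$G(\omega_l,z_{l+1})-G(\omega_l,z_l)=O(\varepsilon^{m+1}),$$
$$G(\omega_{l+1},z_{l+1})-G(\omega_l,z_{l+1})=(t_{l+1}-t_l)\big[(\partial_iG)(\omega,z(\omega))+o(1)\big],$$
where $o(1)\to0$ as $\tau\to0$, uniformly in $\varepsilon$ and $l$. Sum over $l$, let $\varepsilon\to0$, and then divide by $\tau$ and let $\tau\to0$. The opposite direction is treated identically.

This proves the first formula in (3.10). The same argument applies to $\partial_zG$, which vanishes on $Y_0$, and gives the second. The claim is proved.

Let $F$ be $\widetilde P$ or $DT_\omega\widetilde P$. By Lemma 3.3, the claim applies to $G(\omega,z)=F(\omega,\psi(\omega,z))$, and then to each $\partial_iG$. Thus $P$ and $L_1$ are $C^2$.

With $\zeta=(\partial_i\psi)(\omega,z(\omega))$, formula (3.10) also gives
$$(\partial_iL_1)v=(\partial_iDT_\omega)v+D^2T_\omega(\zeta,v)+J_1(\partial_iP)v\qquad(v\in V(\omega)).$$
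Take the inner product with $J_1w$, where $w\in V(\omega)$. The first term contributes zero by Assumption 2.1(iii). The third contributes zero because $(\partial_iP)v\perp W(\omega)$.

For small $t$, the point $u(\omega)+tv$ lies in the relative interior of $K(\omega)$. Hence $DT_\omega(u(\omega)+tv)w=J_1w$, and (2.2) gives
$$\langle DT_\omega(u(\omega)+tv)\zeta,J_1w\rangle=\langle\zeta,w\rangle .$$
Differentiation at $t=0$ shows that the second term contributes zero as well. □

We can now determine the minimal sets.

**Theorem 3.1.** *Under Assumption 2.1, every minimal set $M$ carries the structure of a compact abelian Lie group on which $S$ is a translation. Its dimension is at most $\dim\Omega+\lfloor N/2\rfloor$.*

**Proof.** For $n>0$, put $L_{-n}(\omega)=L_n(\omega-n\vartheta)^*$, and put $L_0=P$. By Lemma 2.1, $S$ is invertible on $M$, where
$$S^n(\omega,u(\omega)+w)=\big(\omega+n\vartheta,\ u(\omega+n\vartheta)+L_n(\omega)w\big),\qquad n\in\mathbb Z.\tag{3.11}$$
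We shall prove that these maps are equicontinuous.

*Step 1: an invariant space of skew operators.* The operators $a_n^i=L_n^*(\partial_iL_n)P$ are skew on $W$ and of class $C^1$ in $\omega$. The product rule gives
$$a^i_{n+l}(\omega)=a^i_n(\omega)+L_n(\omega)^*a^i_l(\omega+n\vartheta)L_n(\omega).\tag{3.12}$$
Let $\mathfrak a(\omega)$ be the span of all $a^i_n(\omega)$. By (3.12), $L_n(\omega)$ conjugates $\mathfrak a(\omega)$ onto $\mathfrak a(\omega+n\vartheta)$.

The dimension of $\mathfrak a$ is invariant and lower semicontinuous, hence constant. So $\mathfrak a$ is a $C^1$ bundle. By (3.8), (3.12) and the invariance of $V$,
$$\mathfrak a(\omega)V(\omega)\perp V(\omega).\tag{3.13}$$

*Step 2: adapted frames.* We reduce the structure group, as in the theory of algebraic hulls [18]. Use an orthonormal basis of $W(0)$ to identify $\mathfrak a(0)$ with a subspace $\mathfrak a_0\subset\mathfrak{so}(p)$. Let
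$$\mathcal G=\{g\in\mathrm O(p):g\mathfrak a_0g^{-1}=\mathfrak a_0\},$$
with Lie algebra $\mathfrak g$.

In any local $C^1$ orthonormal frame of $W$, the space $\mathfrak a(\omega)$ is conjugate to $\mathfrak a_0$ for a dense set of $\omega$. The conjugacy class is the compact embedded manifold $\mathrm O(p)/\mathcal G$, so this holds for all $\omega$. Local sections of $\mathrm O(p)\to\mathrm O(p)/\mathcal G$ now give local $C^1$ isometries
$$\Theta(\omega):\mathbb R^p\to W(\omega),\qquad\Theta^*\mathfrak a\,\Theta=\mathfrak a_0 .$$
Fix finitely many such frames, with bounded derivatives, whose open domains cover $\Omega$.

The space $\mathfrak h=\mathfrak g\cap\mathfrak a_0$ is invariant under conjugation by $\mathcal G$. In particular it is a Lie algebra. By finite-dimensional linear algebra,
$$\operatorname{dist}(X,\mathfrak h)\le C\operatorname{dist}(X,\mathfrak a_0)\qquad(X\in\mathfrak g).\tag{3.14}$$

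*Step 3: equicontinuity.* Fix $\omega_0$ and a frame $\Theta$ near it. Let $h$ be small, and put $\omega_t=\omega_0+th$ for $0\le t\le1$. For each $n$, choose a frame $\Theta_+$ defined along $\omega_t+n\vartheta$. Then
$$\Gamma(t)=\Theta_+(\omega_t+n\vartheta)^*L_n(\omega_t)\Theta(\omega_t)$$
is a path in $\mathcal G$, and
$$\Gamma^{-1}\Gamma'=\sum_ih_i\,\Theta^*a^i_n\Theta+O(|h|).$$
Here and below, all estimates are uniform in $n$.

The sum belongs to $\mathfrak a_0$. By (3.14), we can write $\Gamma^{-1}\Gamma'=X_1+X_2$ with continuous $X_1\in\mathfrak h$ and $X_2\in\mathfrak g$, where $X_2=O(|h|)$. Solve $\rho'=\rho X_2$ with $\rho(0)=I$, and put $\nu=\Gamma(0)^{-1}\Gamma\rho^{-1}$. Then $\rho(t)\in\mathcal G$, and
$$\rho=I+O(|h|),\qquad\nu^{-1}\nu'=\rho X_1\rho^{-1}\in\mathfrak h .$$

Put $V_0=\Theta(\omega_0)^*V(\omega_0)$. By (3.13), $\mathfrak hV_0\perp V_0$. The map $\Gamma(t)$ carries $\Theta^*V(\omega_t)$ onto $\Theta_+^*V(\omega_t+n\vartheta)$, and $V$ is uniformly continuous. Therefore $\operatorname{dist}(\nu(t)V_0,V_0)\to0$ as $h\to0$, uniformly in $t$ and $n$.

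Lemma 2.3 now shows that $(\Gamma(1)-\Gamma(0))|_{V_0}\to0$ uniformly in $n$. It follows that
$$\sup_{n\in\mathbb Z}|L_n(\omega_0+h)w-L_n(\omega_0)w|\to0\quad\text{as }h\to0,\qquad w\in V(\omega_0).$$
Since $\|L_n\|\le1$, the maps (3.11) are equicontinuous.

*Step 4: the group.* The uniform closure of $\{S^n|_M\}$ is a compact abelian group. By minimality it acts simply transitively on $M$. Identify it with $M$, taking the neutral element over $0\in\Omega$. Then the projection $M\to\Omega$ is a surjective homomorphism.

Its kernel acts faithfully by isometries on $M_0$, and so is isomorphic to a closed abelian subgroup of $\mathrm O(N)$. Such a subgroup has dimension at most $\lfloor N/2\rfloor$. An extension of a Lie group by a Lie group is a Lie group, and the theorem follows. □

**Theorem 3.2.** *Let $E\in C^r(\mathbb T^d;\mathbb R^N)$, where $r=(N+3)^2$, and let $\vartheta\in\mathbb R^d$ be arbitrary.*

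(a) *If $T:\mathbb R^N\to\mathbb R^N$ is nonexpansive and of class $C^r$, then every bounded solution of (1.1) is asymptotically quasi-periodic.*

(b) *If $A:\mathbb R^N\to\mathbb R^N$ is monotone and of class $C^r$, then every solution of (1.2) that is bounded on $[0,\infty)$ is asymptotically quasi-periodic.*

*In both cases the Cesàro means of the solution converge.*

**Proof.** (a) Apply Lemma 2.1(b) and Theorem 3.1 to $T_\omega=T+E(\omega)$. A compact abelian Lie group embeds in a torus, and continuous functions on it extend to that torus. Hence orbits in $M$ are quasi-periodic.

(b) Let $\Phi_t(\omega,x)$ solve $x'+Ax=E(\omega+t\vartheta)$ with initial value $x$. By monotonicity it exists for all $t\ge0$ and is nonexpansive in $x$. It is of class $C^r$. We verify Assumption 2.1(iii) for $T_\omega=\Phi_1(\omega,\cdot)$.

Let $K,x,v,w$ be as in that condition. Distances between solutions do not increase, so $\Phi_t$ is an affine isometry of $K$ onto a convex set $K_t$ for $0\le t\le1$. Put $x_t=\Phi_t(x)$, $v_t=D\Phi_t(x)v$ and $w_t=D\Phi_t(x)w$.

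At every $y\in K_t$ we have $w_t'=-DA(y)w_t$. Since $|w_t|$ is constant and $DA+DA^*\ge0$, it follows that
$$DA(y)^*w_t=w_t'\qquad(y\in K_t).$$
Differentiating in $y$ along $v_t$ gives $\langle D^2A(x_t)(v_t,\zeta),w_t\rangle=0$ for all $\zeta$.

The vector $\eta_t=(\partial_iD\Phi_t)(x)v$ satisfies
$$\eta_0=0,\qquad\eta_t'=-DA(x_t)\eta_t-D^2A(x_t)(\partial_i\Phi_t,v_t).$$
Thus $\langle\eta_t,w_t\rangle'=0$, and so $\langle\eta_1,w_1\rangle=0$, as required.

By Lemma 2.1(b), a bounded solution is asymptotic to one starting in a minimal set $M$. By Theorem 3.1, $S$ acts on $M$ as translation by some element $g$. The value at time $t$ of the complete solution through a point of $M$ defines a continuous function on $(M\times\mathbb R)/\mathbb Z(g,-1)$. This is a compact abelian Lie group with a dense one-parameter subgroup, hence a torus. The limiting solution is therefore quasi-periodic. □

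We turn to the viscosity method. Let $f$ be a contraction of $\mathbb R^N$ with constant $\alpha\in(0,1)$. Let $B$ be symmetric with $\langle Bx,x\rangle\ge\bar\gamma|x|^2$, and let $0<\gamma<\bar\gamma/\alpha$. The role of the fixed point set is played by
$$\Sigma=\{y\in C(\Omega;\mathbb R^N):\ y(\omega+\vartheta)=Ty(\omega)+E(\omega)\text{ for all }\omega\}.$$
Define
$$(\mathcal By)(\omega)=B\big(y(\omega)-E(\omega-\vartheta)\big)-\gamma f\big(y(\omega-\vartheta)\big).$$

**Theorem 3.3.** *Let $T$ and $E$ be as in Theorem 3.2(a), and suppose that (1.1) has a bounded solution. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. Then, for every $x_0$, the sequence*
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Tx_n+E(n\vartheta)$$
*satisfies $|x_n-z(n\vartheta)|\to0$, where $z$ is the unique element of $\Sigma$ such that*
$$\int_\Omega\langle\mathcal Bz,y-z\rangle\,d\omega\ge0\qquad\text{for all }y\in\Sigma.\tag{3.15}$$

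**Proof.** By Lemma 2.1, $\Sigma\ne\emptyset$. For $y_1,y_2\in\Sigma$, the function $|y_1-y_2|$ is constant by (2.1). So the uniform and $L^2$ distances agree on $\Sigma$, and $T$ is affine on each segment $[y_1(\omega),y_2(\omega)]$. Thus $\Sigma$ is closed and convex in $L^2$.

The operator $\mathcal B$ is Lipschitz and strongly monotone on $L^2$, with constant $\tau=\bar\gamma-\gamma\alpha$. Hence (3.15) has a unique solution.

Put $z_n=z(n\vartheta)$, $d_n=|x_n-z_n|$ and $\varphi(\omega,x)=-\langle\mathcal Bz(\omega),x-z(\omega)\rangle$. We have
$$x_{n+1}-z_{n+1}=\alpha_n\gamma\big(f(x_n)-f(z_n)\big)+(I-\alpha_nB)(Tx_n-Tz_n)-\alpha_n\mathcal Bz((n+1)\vartheta).$$
For large $n$, the sum of the first two terms has norm at most $(1-\tau\alpha_n)d_n$. So $(d_n)$ is bounded, and
$$d_{n+1}^2\le(1-\tau\alpha_n)d_n^2+2\alpha_n\varphi((n+1)\vartheta,x_{n+1}).\tag{3.16}$$

By Lemma 2.1 and Theorem 3.1, the averages of $\varphi$ along any bounded $S$-orbit converge to its Haar integral over a minimal set $M$. Let $y(\omega)$ be the mean of $x$ over $M_\omega$, taken with respect to the Haar measure of the kernel of $M\to\Omega$. Then $y$ is continuous. It belongs to $\Sigma$ because $T$ is affine on $K(\omega)$. By (3.15), the Haar integral of $\varphi$ is therefore nonpositive.

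The compact set $\mathcal K=\{(\omega,x):|x-z(\omega)|\le\sup_nd_n\}$ is forward invariant under $S$. Fix $\varepsilon>0$. Every orbit in $\mathcal K$ has an initial block on which the average of $\varphi$ is below $\varepsilon/2$. By compactness, the lengths of these blocks can be chosen bounded. Concatenating blocks gives an integer $\ell$ with
$$\sum_{j=1}^{\ell}\varphi\circ S^j\le\varepsilon\ell\quad\text{on }\mathcal K .$$

For fixed $j$, we have $x_{n+j}-T^j_{n\vartheta}x_n\to0$ and $\alpha_{n+j}/\alpha_n\to1$. Iterating (3.16) gives
$$d_{n+\ell}^2\le(1-\tau\ell\alpha_n)d_n^2+2\varepsilon\ell\alpha_n+o(\alpha_n).$$
The series $\sum\alpha_n$ diverges on each residue class modulo $\ell$. Hence $\limsup d_n^2\le2\varepsilon/\tau$, and $\varepsilon$ was arbitrary. □

**Remark 3.1.** For $E=0$ and $\vartheta=0$, (3.15) is the variational inequality of [3]. We do not claim that the exponent $r$ is optimal. The theorems make no assertion about general almost periodic forcing or infinite-dimensional spaces.

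## 4. An example

We show that Theorem 3.2(a) fails for merely nonexpansive $T$, already for the undamped error sequence of [4]. The construction combines the successive conjugations of Anosov and Katok [19], resonant rotations in $\mathrm{SO}(3)$ in the spirit of Eliasson [20], and normal spirals of the kind introduced by Nash [21].

For a smooth $2\pi$-periodic $F:\mathbb R\to\mathbb R^{9\times3}$, let $\overline F$ denote its mean, and put
$$\kappa_F(s,t)=F(s)^*F(t),\qquad\Delta(F)=\sup_{0<|t-s|\le\pi}\frac{\|\kappa_F(s+1,t+1)-\kappa_F(s,t)\|}{|t-s|^2}.$$
Let $\mathcal F$ consist of those $F$ for which $F^*F=I$, $F^*F'=0$, and $F'$ is everywhere injective. For such $F$ we have $\kappa_F(s,t)=I+O(|t-s|^2)$.

**Lemma 4.1.** *Let $F\in\mathcal F$, and let $\Pi$ be the orthogonal projection onto the line spanned by a unit vector $v\in\mathbb R^3$. For all $\delta>0$ and $n_1\in\mathbb N$ there is $F_+\in\mathcal F$ with*
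$$\Delta(F_+)\le\Delta(F)+\delta,\qquad\|\overline{F_+}-\overline F\,\Pi\|\le\delta,\qquad\|F_+(n)-F(n)\|\le\delta\quad(n=0,\dots,n_1).$$

**Proof.** Let $Zx=v\times x$, and put $G(s)=F(s)e^{qsZ}$ for a positive integer $q$. Since $\kappa_F=I+O(|t-s|^2)$,
$$\Delta(G)\le\Delta(F)+C_F\|e^{qZ}-I\|.$$
Let $q\to\infty$ along a sequence with $e^{qZ}\to I$. Then $G(n)\to F(n)$ for each integer $n$, and $\overline G\to\overline F\Pi$ by the Riemann–Lebesgue lemma. Fix $q$ so that $G$ satisfies the three inequalities with $\delta/2$.

However, $G^*G'=qZ$, and we must correct this. The columns of $G$ and of $H=F'e^{qsZ}$ span a trivial rank six bundle over the circle, which contains the columns of $G'$. Its orthogonal complement is an orientable bundle of rank three.

Take a parallel orthonormal frame $Q(s)$, $s\in\mathbb R$, of this complement, so that $Q^*Q'=0$. Its holonomy lies in $\mathrm{SO}(3)$. After a constant change of frame, we may therefore assume that $Q(s+2\pi)=Q(s)e^{2\pi bZ}$ for some $b\ge0$.

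For large $\lambda\in b+\mathbb N$, set
$$F_+=\sqrt{1-\varepsilon^2}\,G+\varepsilon Qe^{-\lambda sZ},\qquad\varepsilon^2=\frac q{q+\lambda}.$$
This function is periodic, and
$$F_+^*F_+=I,\qquad F_+^*F_+'=\big((1-\varepsilon^2)q-\varepsilon^2\lambda\big)Z=0.$$
Moreover,
$$H^*F_+'=\sqrt{1-\varepsilon^2}\,H^*H+\varepsilon H^*Q'e^{-\lambda sZ}$$
is invertible for large $\lambda$. Thus $F_+\in\mathcal F$.

Finally, $Q(s)^*Q(t)-I$ and $G(s)^*Q(t)$ are $O(|t-s|^2)$. Hence, uniformly in $\lambda$,
$$\kappa_{F_+}(s,t)=(1-\varepsilon^2)\kappa_G(s,t)+\varepsilon^2e^{-\lambda(t-s)Z}+O(\varepsilon|t-s|^2).$$
The middle term depends only on $t-s$, so $\Delta(F_+)\le\Delta(G)+O(\varepsilon)$. Also $F_+\to G$ uniformly as $\lambda\to\infty$. Any sufficiently large $\lambda$ will do. □

**Example 4.1.** *There are a nonexpansive $T:\mathbb R^{11}\to\mathbb R^{11}$ with bounded range, a coordinate vector $e$, and a bounded solution of*
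$$x_{n+1}=Tx_n+(\sin n)\,e$$
*whose Cesàro means diverge.*

**Proof.** Let $F_0\in\mathcal F$ have the three blocks $2^{-1/2}I$, $2^{-1/2}(\cos s)I$ and $2^{-1/2}(\sin s)I$. Then $\Delta(F_0)=0$. Put
$$\theta_j=\sum_{l=1}^j\frac1{2l},\qquad v_j=(\cos\theta_j,\sin\theta_j,0),$$
and let $\Pi_j$ be the orthogonal projection onto $\mathbb Rv_j$.

Given $F_j$, use equidistribution to choose $n_j$, larger than its predecessors, with
$$\Big\|\frac1{n_j}\sum_{n=0}^{n_j-1}F_j(n)-\overline{F_j}\Big\|\le\frac1{100}.$$
Obtain $F_{j+1}$ from Lemma 4.1 with $v_{j+1}$, $n_j$ and $\delta=2^{-j-1}/100$.

The unit vectors $w_n=\lim_jF_j(n)v_0$ exist. Their $n_j$-th Cesàro mean is within $3/100$ of $\overline{F_0}\,\Pi_1\cdots\Pi_jv_0$. The first coordinate of this last vector is
$$2^{-1/2}\cos\theta_j\prod_{l=1}^j\cos\frac1{2l}.$$
The product exceeds $3/4$, and both $1$ and $-1$ are cluster points of $\cos\theta_j$. So the Cesàro means of $(w_n)$ diverge.

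Let $d(n,m)=\operatorname{dist}(n-m,2\pi\mathbb Z)$. Since $\Delta(F_j)\le1/100$ for all $j$,
$$|w_{n+1}-w_{m+1}|^2\le|w_n-w_m|^2+d(n,m)^2.\tag{4.1}$$

For $\rho>0$, define
$$x_n=\big(\rho w_n,\ \sin(n-1),\ \tfrac12\sin(n-2)\big),\qquad Tx_n=\big(\rho w_{n+1},\ 0,\ \tfrac12\sin(n-1)\big).$$
Put $s_l=\sin(n-l)-\sin(m-l)$. By (4.1),
$$|x_n-x_m|^2-|Tx_n-Tx_m|^2\ge\tfrac34s_1^2+\tfrac14s_2^2-\rho^2d(n,m)^2 .$$
The pair $(\sin(t-1),\sin(t-2))$ is an invertible linear image of $(\cos t,\sin t)$. Hence $s_1^2+s_2^2\ge c\,d(n,m)^2$ for some $c>0$, and $T$ is well defined and nonexpansive on $\{x_n\}$ for small $\rho$.

Extend $T$ to $\mathbb R^{11}$ by Kirszbraun's theorem, and compose it with the projection onto a closed ball containing all $Tx_n$. With $e$ the tenth coordinate vector, $(x_n)$ is the required solution. □

Rescaling gives the same example for any nonzero amplitude of the error.
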